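\documentclass[letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\newtheorem*{remark}{Remark}

\def\p{\mathbb{P}}
\def\erm{\mathrm{e}}
\def\CM{\mathrm{CM}}
\def\CMLAP{\mathrm{CM}^{\mathrm{LAP}}}
\def\CMEXP{\mathrm{CM}^{\mathrm{EXP}}}
\def\CMRR{\mathrm{CM}^{\mathrm{RR}}}
\def\CMRand{\mathrm{CM}^{\mathtt{Rand}}}

\title{A Short Proof of the Privacy Bounds for Condorcet Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To calibrate a private voting rule, one must know how much privacy a given amount of noise provides. Li, Liu, Xia, Cao, and Wang (AAAI 2023) gave upper and lower bounds on the exact privacy budget $\epsilon$ of three randomized Condorcet methods with $m$ alternatives and noise parameter $\lambda$. We give a short proof of their bounds in which no normalizing constant is evaluated. The main step is a Condorcet cycle on which one alternative wins with probability tending to one. It also gives stronger results, such as $2(m-2)\lambda\leqslant\epsilon\leqslant 2(m-1)\lambda$ for the exponential rule. We recover every inequality of the original theorem except the upper bound for the Laplacian rule. We show that this bound is false for all $m\geqslant 3$, and prove it with a missing factor of two restored.
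\end{abstract}

\section{Introduction}
\label{sec: intro}

Voting turns individual rankings into a collective choice. One of the oldest ways of doing so is the {\em Condorcet method}, which elects an alternative that wins a majority against each rival. Even when only the winner is announced, the outcome can reveal how an individual voted. {\em Differential privacy (DP)}~\cite{DMNS06} measures this leakage by a {\em privacy budget} $\epsilon$.

Li, Liu, Xia, Cao, and Wang~\cite{Li23} made the Condorcet method private by redrawing noisy pairwise comparisons until some alternative wins all of its comparisons. Laplace noise, the exponential mechanism, and randomized response give three rules, $\CMLAP_\lambda$, $\CMEXP_\lambda$, and $\CMRR_\lambda$. Let $m$ be the number of alternatives, let $G(x)$ be the probability of winning a noisy comparison with true margin $x$, and put
\begin{equation}
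\label{equ: C}
C=\frac{G(2)^{m-1}-G(-2)^{m-1}}{G(2)-G(-2)}\cdot\frac{2^{m-2}}{m-1}.
\end{equation}
Their main theorem~\cite[Theorem 1]{Li23} states that the exact privacy budget satisfies
\begin{align}
\ln C+(m-1)\lambda&\leqslant\epsilon\leqslant 2(m-1)\lambda &&\text{for $\CMLAP_\lambda$ and $\CMEXP_\lambda$},\label{equ: old}\\
(m-1)\lambda&\leqslant\epsilon\leqslant 2(m-1)\lambda &&\text{for $\CMRR_\lambda$}.\label{equ: oldRR}
\end{align}
Their proof estimates products of probabilities separately for each rule. For the lower bound in~\eqref{equ: old}, it evaluates the normalizing constants of two profiles, and $C$ arises as the limit of their ratio. This suggests the following question.
\begin{center}
{\em Can the privacy budget be bounded without computing the distribution of the winner?}
\end{center}

\paragraph{Our contributions.} We show that it can (Theorem~\ref{thm: dp}). First, all three upper bounds follow at once from one inequality for $G$. Second, for the lower bound in~\eqref{equ: old}, we use a Condorcet cycle on which a single term dominates the normalizing constant. A comparison of orders of magnitude then replaces the evaluation of the two sums. The bound we obtain is linear in $m$ and $\lambda$ and is stronger than the original one; $C$ appears only in the closing lines that check this. For example, as $\lambda\to0$ the two sides of~\eqref{equ: old} differ by a factor tending to $2$, whereas our bounds for these two rules differ by the factor $(m-1)/(m-2)$ for all $\lambda$ and $m\geqslant3$.

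Third, we correct the statement. With two voters, the Laplacian rule already violates the upper bound in~\eqref{equ: old}, for every $m\geqslant3$ and $\lambda>0$ (Proposition~\ref{prop: lap}). We prove the upper bound $4(m-1)\lambda$ instead, which is within $4\lambda$ of the exact budget. Equivalently, \eqref{equ: old} holds as written once the scale of the Laplace noise is doubled (Corollary~\ref{cor: lap}). Table~\ref{tab: bounds} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{Stated in \cite{Li23}}&\multicolumn{2}{c}{Proved here}\\
&Lower&Upper&Lower&Upper\\
\midrule
$\CMRR_\lambda$&$(m-1)\lambda$&$2(m-1)\lambda$&$(m-1)\lambda$&$2(m-1)\lambda$\\
$\CMEXP_\lambda$&$\ln C+(m-1)\lambda$&$2(m-1)\lambda$&$2(m-2)\lambda$&$2(m-1)\lambda$\\
$\CMLAP_\lambda$&$\ln C+(m-1)\lambda$&$2(m-1)\lambda$ (false)&$4(m-2)\lambda$&$4(m-1)\lambda$\\
\bottomrule
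\end{tabular}
\caption{Bounds on the exact privacy budget for $m\geqslant3$. Each lower bound on the right implies the one on the left. For $m=2$ the three budgets equal $\lambda$, $\lambda$, and $2\lambda$, respectively.}
\label{tab: bounds}
\end{table}

\paragraph{Related work and discussions.}
Shang et al.~\cite{Shang14} and Hay et al.~\cite{Hay17} studied rank aggregation under DP, and Lee~\cite{Lee15} studied private elicitation for tournament rules. The closest work to ours is~\cite{Li23}, to which the rules and the theorem are due. The same authors later examined tradeoffs between DP and voting axioms~\cite{Li23b}. Hillebrand et al.~\cite{Hil26} bounded the margin of victory needed to publish a winner privately under the Condorcet method and other rules. We know of no other proof of the bounds considered here.

Several of our ingredients are known. The upper bound is the normalization argument of McSherry and Talwar~\cite{MT07}, which Li et al.\ also use, once for each rule. The same doubling of the budget appears in analyses of repeating a private algorithm until it succeeds~\cite{LT19,PS22}. From~\cite{Li23} we keep the idea of lifting a unanimously last alternative to the top of one vote, and our example for randomized response is the one-voter case of theirs.

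Comparing two outcomes so that the normalizing constant drops out underlies the bounded-range analysis of Durfee and Rogers~\cite{DR19} and Dong et al.~\cite{DDR19}. Weakening a dominant outcome while strengthening an unlikely one is the folklore way to see that the exponential mechanism needs its factor of two. What we add is an election in which a single vote has this effect.

\section{Preliminaries}
\label{sec: pre}

Fix a set $A$ of $m\geqslant2$ alternatives. A {\em vote} is a linear order on $A$, and a {\em profile} $P$ is a list of any number $n\geqslant1$ of votes. The {\em majority margin} $w_P[a,b]$ is the number of votes with $a\succ b$ minus the number with $b\succ a$. Two profiles are {\em neighboring} if one arises from the other by replacing a single vote. Such a replacement changes each margin by at most $2$. A {\em voting rule} $r$ assigns a random winner $r(P)\in A$ to each profile.

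\begin{definition}[\bf Differential privacy and exact budget]
A voting rule $r$ is $\epsilon$-DP if $\p[r(P')\in O]\leqslant\erm^\epsilon\,\p[r(P)\in O]$ for all $O\subseteq A$ and all neighboring $P,P'$. It is $\epsilon$-eDP if $\epsilon$ is the least number with this property.
\end{definition}

Since $A$ is finite, it suffices to consider singletons $O$. Thus an $\epsilon$-eDP rule with positive winning probabilities has
\[
\erm^\epsilon=\sup\frac{\p[r(P')=a]}{\p[r(P)=a]},
\]
where the supremum is over $a\in A$ and neighboring profiles of all sizes, as in~\cite{Li23}. We write $u\sim v$ when $u/v\to1$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $m$ and $\lambda$.

\section{Privacy of Randomized Condorcet Methods}
\label{sec: main}

This section recalls the rules of Li et al., records two elementary facts about them, and proves the privacy bounds.

\begin{mechanism}[Randomized Condorcet method \cite{Li23}]
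\label{mech}
Independently for each unordered pair $\{a,b\}$, declare that $a$ beats $b$ with probability $G(w_P[a,b])$, and that $b$ beats $a$ otherwise. If some alternative beats all the others, output it. If not, repeat with fresh randomness.
\end{mechanism}

\begin{definition}
\label{def: rand}
For $\lambda>0$, the rule $\CMRand_\lambda$ is Mechanism~\ref{mech} with the following choice of $G$.
\begin{itemize}
\item $\mathtt{Rand}=\mathrm{LAP}$: Laplace noise of scale $1/\lambda$ is added to the margin and the sign decides the comparison. Thus $G(x)=\int_{-\infty}^x f(s)\,\mathrm{d}s$, where $f(s)=\frac\lambda2\erm^{-\lambda|s|}$.
\item $\mathtt{Rand}=\mathrm{EXP}$: a side supported by $s$ voters is chosen with probability proportional to $\erm^{\lambda s/2}$. Thus $G(x)=1/(1+\erm^{-\lambda x/2})$.
\item $\mathtt{Rand}=\mathrm{RR}$: $G(x)$ equals $\frac{1}{1+\erm^\lambda}$ for $x<0$, $\frac12$ for $x=0$, and $\frac{\erm^\lambda}{1+\erm^\lambda}$ for $x>0$.
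\end{itemize}
\end{definition}

In each case $G$ is positive and nondecreasing, and $G(x)+G(-x)=1$. We abbreviate the rule to $\CM$, and set
\[
\mu=\begin{cases}\lambda&\text{for EXP and RR},\\2\lambda&\text{for LAP},\end{cases}
\qquad\quad \rho=\erm^\mu .
\]

\begin{lemma}
\label{lem: G}
For all three rules and all $x$, we have $G(x+2)\leqslant\rho\,G(x)$. For {\rm LAP} and {\rm EXP}, there is $\kappa>0$ such that $G(-2k)\sim\kappa\rho^{-k}$ as $k\to\infty$.
\end{lemma}

\begin{proof}
For LAP, integrate $f(s+2)\leqslant\rho f(s)$, and note that $G(-2k)=\rho^{-k}/2$ for $k\geqslant0$. For EXP, both claims follow from $1/G(x)=1+\rho^{-x/2}$. For RR, the largest value of $G$ is $\rho$ times the smallest.
\end{proof}

Define the {\em weight} of an alternative $a$ and the {\em total weight} by
\[
W_P(a)=\prod_{b\neq a}G(w_P[a,b]),\qquad Z_P=\sum_{a\in A}W_P(a).
\]

\begin{lemma}
\label{lem: W}
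For every profile $P$ and every $a\in A$, we have $\p[\CM(P)=a]=W_P(a)/Z_P$.
\end{lemma}

\begin{proof}
In each round, $a$ beats all the others with probability $W_P(a)>0$, and these events are disjoint for different $a$. So $a$ is output with probability $\sum_{k\geqslant0}(1-Z_P)^kW_P(a)=W_P(a)/Z_P$.
\end{proof}

\begin{theorem}
\label{thm: dp}
Let $m\geqslant2$ and $\lambda>0$. Each of the three rules is $\epsilon$-eDP for some $\epsilon\leqslant2(m-1)\mu$. For {\rm RR}, we have $\epsilon\geqslant(m-1)\lambda$. For {\rm LAP} and {\rm EXP}, with $C$ as in~\eqref{equ: C},
\[
\epsilon\;\geqslant\;\max\{m-1,\,2m-4\}\cdot\mu\;\geqslant\;\ln C+(m-1)\mu .
\]
\end{theorem}

\begin{proof}
{\em Upper bound.} By Lemma~\ref{lem: G}, replacing a vote changes each of the $m-1$ factors of a weight by a factor of at most $\rho$, up or down. So every weight, and hence the total weight, changes by a factor of at most $\rho^{m-1}$. Lemma~\ref{lem: W} gives $\erm^\epsilon\leqslant\rho^{2(m-1)}$.

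\medskip\noindent
{\em Lower bound for RR.} Take a single voter and reverse her vote. This only permutes the weights, so the total weight is unchanged. The weight of her former last choice rises from $G(-1)^{m-1}$ to $G(1)^{m-1}$. Hence $\erm^\epsilon\geqslant\rho^{m-1}$.

\medskip\noindent
{\em Lower bound for LAP and EXP.} If $A=\{a,b\}$, then $a$ wins with probability $G(w_P[a,b])$, so $\erm^\epsilon=\rho$ by Lemma~\ref{lem: G}. For $m\geqslant3$, write $A=\{a,b,z\}\cup D$, where $D$ is a block of $m-3$ alternatives in a fixed order. For an integer $t\to\infty$, let $P$ have the following $n=(4m+2)t$ votes:
\begin{itemize}
\item $2mt$ votes $a\succ b\succ D\succ z$;
\item $(m+1)t$ votes $b\succ D\succ a\succ z$;
\item $(m+1)t$ votes $D\succ a\succ b\succ z$.
\end{itemize}
Then $z$ loses to everyone by $n$, and for all $d\in D$,
\[
w_P[a,b]=2mt,\qquad w_P[b,d]=2mt,\qquad w_P[d,a]=2t .
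\]
Obtain $P'$ by swapping $a$ and $z$ in one vote of the first kind. Every margin of $a$ falls by $2$, every margin of $z$ rises by $2$, and the other pairs are unaffected.

In both profiles, $a$ loses only to the members of $D$, by $2t$ or $2t+2$, so its weight is $\Theta(\rho^{-(m-3)t})$ by Lemma~\ref{lem: G}. Every other alternative loses to someone by at least $2mt-2$, so its weight is $O(\rho^{-mt})$. Thus $Z_P\sim W_P(a)$ and $Z_{P'}\sim W_{P'}(a)$, and
\[
\frac{\p[\CM(P')=z]}{\p[\CM(P)=z]}
\sim\frac{W_{P'}(z)}{W_P(z)}\cdot\frac{W_P(a)}{W_{P'}(a)}
\geqslant\left(\frac{G(2-n)}{G(-n)}\right)^{m-1}\left(\frac{G(-2t)}{G(-2t-2)}\right)^{m-3}.
\]
The inequality drops the ratios for $a$ against $b$ and $z$, which are at least $1$. Both fractions on the right tend to $\rho$ by Lemma~\ref{lem: G}. Hence $\erm^\epsilon\geqslant\rho^{2m-4}$.

\medskip\noindent
{\em Comparison with $C$.} By~\eqref{equ: C}, $C$ is the average of $x^{m-2}$ over the interval $[2G(-2),\,2G(2)]$. So $C=1$ if $m=2$. On this interval, $x$ has average $1$ and $0<x\leqslant G(2)/G(0)\leqslant\rho$. For $m\geqslant3$, averaging $x^{m-2}\leqslant\rho^{m-3}x$ therefore gives $\ln C\leqslant(m-3)\mu$, as required.
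\end{proof}

Since $\mu\geqslant\lambda$, Theorem~\ref{thm: dp} contains all three lower bounds in~\eqref{equ: old} and~\eqref{equ: oldRR}. It also contains the upper bounds for EXP and RR, where $\mu=\lambda$.

\section{Noise-Privacy Tradeoff for the Laplacian Rule}
\label{sec: lap}

The one remaining claim of~\cite[Theorem 1]{Li23} is that $\epsilon\leqslant2(m-1)\lambda$ for $\CMLAP_\lambda$. It holds for $m=2$, where we found $\epsilon=2\lambda$. Its derivation in~\cite{Li23} takes $\max_xG(x+2)/G(x)$ to be $\erm^\lambda$, but for Laplace noise of scale $1/\lambda$ this maximum is $\erm^{2\lambda}$. The next proposition shows that the claim itself fails for every larger $m$.

\begin{proposition}
\label{prop: lap}
For all $m\geqslant3$ and $\lambda>0$, the rule $\CMLAP_\lambda$ is not $2(m-1)\lambda$-DP, even on profiles with two voters.
\end{proposition}

\begin{proof}
Let $P$ consist of two identical votes with last choice $z$, and obtain $P'$ by reversing one of them. All margins in $P'$ vanish, so $z$ wins there with probability $1/m$. In $P$, each step up the common ranking multiplies the weight by $\theta=G(2)/G(-2)=2\rho-1$. Therefore
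\[
\frac{\p[\CM(P')=z]}{\p[\CM(P)=z]}=\frac{1+\theta+\dots+\theta^{m-1}}{m}
=\frac1{\theta-1}\int_1^\theta x^{m-1}\,\mathrm{d}x
>\left(\frac{1+\theta}2\right)^{m-1}=\erm^{2(m-1)\lambda},
\]
by the strict convexity of $x^{m-1}$.
\end{proof}

For example, take $m=3$ and $\erm^{2\lambda}=2$. The weights in $P$ are $9/16$, $3/16$, and $1/16$, so the ratio is $13/3$, whereas~\eqref{equ: old} allows at most $4$. The original statement is restored by matching the noise to the sensitivity of a margin, which is $2$.

\begin{corollary}
\label{cor: lap}
With Laplace noise of scale $2/\lambda$ and the corresponding function $G$, both inequalities in~\eqref{equ: old} hold for all $m\geqslant2$ and $\lambda>0$.
\end{corollary}

\begin{proof}
This rule is $\CMLAP_{\lambda/2}$, to which Theorem~\ref{thm: dp} applies with $\mu=\lambda$.
\end{proof}

\begin{remark}
Definition~\ref{def: rand} follows \cite[Definition 3]{Li23}. The proof of \cite[Lemma 1]{Li23} uses instead the difference of two independent Laplace variables of scale $1/\lambda$, for which $G(-2k)=(1+\lambda k)\erm^{-2\lambda k}/2$. This reading does not save the stated upper bound. In the proof of Theorem~\ref{thm: dp}, the factor $1+\lambda k$ affects neither the dominance of $a$ nor the limits of the two fractions. So we still get $\epsilon\geqslant4(m-2)\lambda$, which exceeds $2(m-1)\lambda$ for $m\geqslant4$.
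\end{remark}

\section{Conclusion and Future Work}
\label{sec: conclusion}

The privacy bounds for randomized Condorcet methods need only two facts about a noisy comparison: how much one vote can change it, and how fast its tail decays. Together with one Condorcet cycle, these facts determine the budgets of the exponential and Laplacian rules up to an additive term independent of $m$. The lower bound for these rules lets the electorate grow, as does the one in~\cite{Li23}. It would be useful to know the exact budget for a fixed number of voters, and to have equally close bounds for randomized response.

\end{document}
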